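\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Deep Convolutional Networks Learn the Intrinsic Dimension of Data
at Every Level of Background Noise}
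\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized network is expected to end up no more complex than its data. Zhang, Gao, Zou and Cao (2025) found that convolutional neural networks (CNNs) can do better: background noise inflates the rank of the images but hardly affects the rank of the filters. They proved this for two layers, orthonormal object patches, and Gaussian noise below a threshold. We show that the phenomenon occurs at every depth and for nonlinear tasks, and that with enough data there is no threshold. We study globally pooled ReLU CNNs with a fitted intercept, with all layers trained by unregularized gradient flow from a large random initialization. The object patches lie in an $r$-dimensional subspace of $\R^d$. The backgrounds lie in its orthogonal complement, may have any distribution and any magnitude, and may be correlated with the label. We prove that $d\,\mathrm{polylog}(d)$ examples suffice for the numerical rank of the filters to settle between the intrinsic dimension of the task and $r$. It is therefore exactly $r$ when the label depends on the whole subspace. A sample size linear in $d$ is necessary for such a guarantee. For sub-Gaussian noise of level $\sn$, the factor $d$ can be replaced by $1+\sn^2d$.
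\end{abstract}

\section{Introduction}

Neural networks usually have far more parameters than their tasks require, and gradient methods tend to leave the excess unused. The rank of the trained weights is one measure of this tendency. A bias toward low rank is known for deep linear networks \citep{ji2019}, for two-layer networks on specially structured data \citep{phuong2021,frei2023,kou2023}, and for norm-minimizing deep networks \citep{timor2023,jacot2023}.

\citet{zhang2025} asked what happens to this rank when a low-rank image is surrounded by a noisy background. In their experiments the rank of the data grows quickly with the noise, while the filters keep the rank of the clean images. Their theorem explains this for a two-layer CNN with frozen output weights and object patches drawn from $2K$ orthonormal vectors. It requires the patch dimension $d$ and sample size $n$ to satisfy $d=\tilde\Omega(n^4)$, and it requires Gaussian noise with $\sn\sqrt d=\tilde O(n^{1/q})$, where $q\ge3$ is the degree of the activation. They leave deeper networks as an open problem.

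Orthonormal patches and nearly orthogonal noise vectors reduce training to scalar recursions. This reduction is unavailable for a continuum of objects, for several trained layers, or when images outnumber the pixels of a patch, as they normally do. We analyze all three situations together and reach the following conclusion.
\begin{center}
\textit{Once there are somewhat more images than pixels in a patch, the filters concentrate\\ on the clean-data subspace, however strong the background is.}
\end{center}

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that gradient flow recovers the intrinsic dimension at every depth, for a general class of nonlinear clean distributions (Theorem~\ref{thm:main}). Convergence of training is part of the conclusion. For $n\ge d\,\mathrm{polylog}(d)$, neither the hypotheses nor the bounds on the filters involve the size of the background. For $n$ below a constant multiple of $d$, strong noise can capture the filters entirely (Proposition~\ref{prop:lower}).
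\item We prove a deterministic bound on the part of the filters outside the clean subspace. It holds for every trajectory that fits the data, from any initialization (Theorem~\ref{thm:subspace}). On the data of \citet{zhang2025} with $n\ge Cd$, it implies that \emph{every} weight matrix of a deep CNN has rank at most $2K$ in the limit (Corollary~\ref{cor:layers}).
\item Our analysis does not follow individual filters or noise vectors. The filters can keep growing outside the clean subspace only if backgrounds help the hardest examples. A VC argument shows that, whatever the weights are, every object appears in the sample, up to a small error, in front of a background that does not help it.
\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. The orthogonal projection onto a subspace $U$ is $\Pi_U$. For a tuple of patches $X=(x_p)$ we put $|X|=\sum_p\|x_p\|$. A function $\psi$ is \emph{homogeneous} if $\psi(tz)=t\psi(z)$ for $t\ge0$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms. When $k=0$, we define $x^{1/k}=0$.

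\section{Problem setup}\label{sec:setup}

We describe the clean images first and then add backgrounds.

\begin{definition}[Clean images]\label{def:clean}
A clean distribution is a law $\cD_0$ of pairs $(Z,y)$, where $Z=(z_1,\dots,z_P)\in(\R^r)^P$ and $y\in\{\pm1\}$. Its support $\cZ$ is compact, contains both labels, and has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a unit vector $e$ such that every patch $z$ occurring in $\cZ$ has $\la e,z\ra>0$ and $\|z\|\le1$.
\item There are a continuous homogeneous $\psi:\R^r\to\R$ and $b_0\in\R$ such that $y\big(b_0+\sum_p\psi(z_p)\big)\ge1$ on $\cZ$.
\item There are $k\ge0$ and $c_0>0$ such that $\cD_0\{(Z',y'):y'=y,\ |Z'-Z|\le\delta\}\ge c_0\delta^k$ for all $(Z,y)\in\cZ$ and $\delta\in(0,1]$.
\end{enumerate}
The \emph{intrinsic dimension} $r_*\le r$ of the task is the least dimension of a subspace $U'$ for which (ii) can be satisfied with $\psi=\psi\circ\Pi_{U'}$.
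\end{definition}

Property (i) holds, after scaling, for nonzero patches with nonnegative pixels. Property (ii) is necessary for the networks below to separate the clean classes. For $P=1$ it holds whenever no ray from the origin meets both classes. In (iii), $k$ plays the role of the dimension of the support, and $k=0$ means that the support is finite.

As an example, let $P=1$ and $r\ge2$. Among patches with $1/10\le\|z\|\le1$, let one class be uniform on those at angle at most $15^\circ$ from $e$, and the other uniform on those at angle between $30^\circ$ and $45^\circ$. Every direction is parallel to a segment joining the two classes, so $r_*=r$.

\begin{definition}[Images with backgrounds]\label{def:data}
Identify $\R^r$ isometrically with a subspace $U\subsetneq\R^d$, unknown to the learner. Fix $\pi\in(0,1]$ and a law $\nu$ on $(U^\perp)^{P'}$. Draw $(Z,y)\sim\cD_0$ and toss an independent coin. With probability $\pi$, draw the background $\Xi=(\xi_1,\dots,\xi_{P'})$ from $\nu$, independently of $(Z,y)$. Otherwise, draw $\Xi\in(U^\perp)^{P'}$ from an arbitrary law depending on $(Z,y)$. The image $X$ consists of the patches of $Z$ and $\Xi$ in any order.
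\end{definition}

Thus the background may reveal the label in all but a $\pi$ fraction of the images. The model of \citet{zhang2025}, with a fixed number of object patches, is a special case with $r=2K$, $k=0$, $\pi=1$ and independent patches $\xi_p\sim N(0,\sn^2\Pi_{U^\perp})$. With this noise and $P'\sn^2>P$, the clean directions are the $r$ \emph{smallest} eigendirections of the second moment of the patches. The population stable rank of the data is then at least $d-r$.

\medskip
\noindent\textbf{Deep CNNs.} Let $\sigma(x)=\max\{x,ax\}$ with $a\in[0,1)$, which includes ReLU, and let $L\ge2$. The network has one branch for each class:
\[
\varphi_j(x)=V_{j,L}\,\sigma\big(V_{j,L-1}\cdots\sigma(V_{j,2}\,\sigma(W_jx))\big),\qquad j\in\{+,-\}.
\]
Here $W_j\in\R^{m\times d}$ holds the filters, all later hidden layers have width $m'$, and $V_{j,L}$ is a row vector. For $L=2$ this reads $\varphi_j(x)=V_{j,2}\sigma(W_jx)$. We put
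\[
F(x)=\varphi_+(x)-\varphi_-(x),\qquad f(X)=\sum_{x\in X}F(x)=f(Z)+f(\Xi).
\]
This is a convolution over patches, followed by $1\times1$ convolutions and global pooling. Let $\theta_1=W\in\R^{2m\times d}$ stack $W_+$ and $W_-$, let $\theta_l=(V_{+,l},V_{-,l})$ for $l\ge2$, and let $\theta=(\theta_1,\dots,\theta_L)$. Define
\[
A=W\Pi_U,\qquad B=W\Pi_{U^\perp},\qquad \Lambda=\prod_{l\ge2}\|\theta_l\|.
\]
Since $\sigma$ is $1$-Lipschitz, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
|F(x)-F(x')|\le\Lambda\|W(x-x')\|.
\end{equation}

\noindent\textbf{Training algorithm.} Given $n$ independent examples, we minimize
\[
L_S(\theta)=\frac1n\sum_{i=1}^n\ell(q_i),\qquad q_i=y_i\big(f(X_i)+b\big),\qquad \ell(q)=\log(1+e^{-q}).
\]
With a \emph{fitted intercept}, the scalar $b=b(\theta)$ is kept at its minimizing value, which exists and is unique when both labels occur. With \emph{no intercept}, $b=0$. All layers follow the gradient flow $\dot\theta\in-\partial L_S(\theta)$, where $\partial$ is the Clarke subdifferential. A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$. Trajectories exist from every initial point, and our results hold for all of them.

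\section{Rank of deep CNNs}\label{sec:main}

Fix a failure probability $\zeta\in(0,1)$. A \emph{constant} may depend on $\cD_0$, $\pi$, $P'$, $a$, $L$, the widths and $\zeta$. It never depends on $n$, $d$, the initialization scale or the background distributions. The constant $C_0$ below is chosen last and is sufficiently large.

\begin{condition}\label{cond}
We assume the following.
\begin{enumerate}[leftmargin=*]
\item Both branches start at the same point $\alpha(\bar W,\bar V_2,\dots,\bar V_L)$, drawn independently of the data. The matrices $\bar W,\bar V_2,\dots,\bar V_{L-1}$ have independent $N(0,1/\text{fan-in})$ entries, and every entry of $\bar V_L$ equals $1/\text{fan-in}$.
\item The widths satisfy $m'\ge m_0'$ and $m\ge m_0(m')$, with thresholds determined by $\cD_0,a,L,\zeta$.
\item The initialization scale satisfies $\alpha^L\ge C_0n\sqrt d$.
\item One of the following regimes holds, and its rate satisfies $\Delta\le1/(C_0\log^2d)$.
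\begin{enumerate}[label=(\Roman*)]
\item \emph{Arbitrary backgrounds.} The intercept is fitted, $n\ge C_0d$, and
\[
\Delta=\Big(\frac{d+\log n}{n}\Big)^{1/k}.
\]
\item \emph{Sub-Gaussian backgrounds.} Under $\nu$, $\E\exp(\la u,\xi_p\ra^2/(4\sn^2))\le2$ for all $p$ and all unit vectors $u$. Either the intercept is fitted or $b_0=0$. Moreover $n\ge C_0$, and
\[
\Delta=\sn^2+\Big(\frac{\sn^2d}{n}\Big)^{1/(k+1)}+\Big(\frac{\log n}{n}\Big)^{1/k}.
\]
\end{enumerate}
\end{enumerate}
\end{condition}

The first item makes the initial output zero, as in \citet{chizat2019}. The widths do not grow with $n$ or $d$. Regime (I) holds when $n\ge d\,\mathrm{polylog}(d)$, and the background need not have any moments. Regime (II) allows $d\gg n$. It holds when $\sn\le1/\mathrm{polylog}(d)$ and $n\ge(1+\sn^2d)\,\mathrm{polylog}(d)$. For larger $\sn$, a sample size of this form already falls in regime (I).

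\begin{theorem}\label{thm:main}
There is a constant $C$ such that, under Condition~\ref{cond}, with probability at least $1-\zeta$ every trajectory has the following properties.
\begin{enumerate}[leftmargin=*]
\item The filters concentrate on the clean subspace:
\[
\limsup_{t\to\infty}\frac{\sum_{j>r}s_j(W)^2}{\|W\|^2}\le\limsup_{t\to\infty}\frac{\|W\Pi_{U^\perp}\|^2}{\|W\|^2}\le C\Delta .
\]
\item The filters retain the intrinsic dimension:
\[
\liminf_{t\to\infty}\frac{s_{r_*}(W)}{\|W\|}\ge\frac1C .
\]
\item The training loss tends to zero. Moreover, suppose that $\nu(|\Xi|\le R)>1/2$ and $CR\sqrt\Delta<1$. Then, for all large $t$, we have $y(f(Z)+f(\Xi)+b)>0$ for every $(Z,y)\in\cZ$ and every $\Xi\in(U^\perp)^{P'}$ with $|\Xi|\le R$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:overview}. By the first two conclusions, the number of singular values of $W$ above $\|W\|/(2C)$ eventually lies between $r_*$ and $r$. If $r_*=r$, this number is exactly $r$, and the top $r$ right singular vectors are within $O(\sqrt\Delta)$ of $U$. The stable rank $\|W\|^2/\|W\|_2^2$ is asymptotically at most $r/(1-C\Delta)$. For finite support in regime (I), we have $\Delta=0$: the background vanishes from the normalized filters, and the third conclusion holds for every large $R$.

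The theorem does not contain the result of \citet{zhang2025}. They treat discrete steps, small initialization and polynomial time, and they obtain stable rank $2K$. We treat gradient flow as $t\to\infty$. The weights must first outgrow their initialization, which happens only at exponentially small loss. On their data $r_*=1$, so our theorem bounds the rank by $2K$ without asserting equality. Equality with $r$ cannot be expected for every task: on orthogonally separable data, training both layers of a ReLU network can leave just two filter directions \citep{phuong2021}.

The linear dependence on $d$ in regime (I) cannot be improved.

\begin{proposition}\label{prop:lower}
Let $a>0$, $\pi=1$ and $nP'\le d-r$. Let the background patches be $\sn\tilde\xi_{i,p}$, with independent $\tilde\xi_{i,p}\sim N(0,\Pi_{U^\perp})$, and initialize as in item 1 of Condition~\ref{cond}. Almost surely on the event that both labels occur, there is a finite random variable $C'$, not depending on $\sn$, such that for $\sn\ge C'$ every trajectory satisfies
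\[
\limsup_{t\to\infty}\frac{\|W\Pi_U\|}{\|W\|}\le\frac{C'}{\sn}.
\]
\end{proposition}

\section{Fitting the data confines the filters to the clean subspace}\label{sec:subspace}

The initialization and widths in Condition~\ref{cond} serve only to make training reach a constant margin. The removal of the background follows from a property of the sample.

\begin{definition}[Covering sample]\label{def:cover}
The sample is \emph{$(\delta,\eps)$-covering} if for every $\theta$ there is $\beta\in\R$ such that each $(Z,y)\in\cZ$ admits an index $j$ with
\[
y_j=y,\qquad |Z_j-Z|\le\delta,\qquad y\big(f(\Xi_j)-\beta\big)\le\eps\Lambda\|B\|.
\]
When there is no intercept, we require $\beta=0$.
\end{definition}

In words, each clean image has a close neighbor in the sample whose background gives almost no help, relative to a common baseline $\beta$. Following \citet{lyu2020}, define the smoothed margin and its normalization by
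\[
M=\ell^{-1}(nL_S),\qquad \gamma=\frac{M}{\Lambda\|W\|}.
\]
We say that a trajectory \emph{fits the data} at time $t_0$ if $M(t_0)>0$, that is, if $L_S(\theta(t_0))<(\log2)/n$.

\begin{theorem}\label{thm:subspace}
Let the sample be $(\delta,\eps)$-covering. For any widths and initialization, consider a trajectory that fits the data at time $t_0$. Then $L_S\to0$, $\|W\|\to\infty$, and $\gamma$ is nondecreasing on $[t_0,\infty)$ with a finite limit $\gamma_\infty$. For all $t\ge t_0$,
\begin{align}
\|B(t)\|&\le\|B(t_0)\|+\Bigg(\frac{\eps}{\gamma(t_0)}+\sqrt{\frac{\delta}{\gamma(t_0)}+\frac{2\log(en)}{M(t_0)}}\Bigg)\|W(t)\|,\label{eq:B}\\
s_{r_*}(W(t))&\ge\frac{\gamma(t)-\eps-\delta}{P}\,\|W(t)\|.\label{eq:sv}
\end{align}
In particular, $\limsup_{t\to\infty}\|B\|/\|W\|\le\eps/\gamma_\infty+\sqrt{\delta/\gamma_\infty}$.
\end{theorem}

When $\delta=\eps=0$, the size of the margin no longer matters. In this case we can also control the deeper layers.

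\begin{corollary}\label{cor:layers}
Suppose that $\cZ$ is finite and contains $N_0$ distinct patches, that the intercept is fitted, and that $n\ge C_0d$. Then, for any widths, the following holds with probability at least $1-\zeta$ over the sample. Every trajectory that fits the data, from any initialization, satisfies
\[
\frac{\|W\Pi_{U^\perp}\|}{\|W\|}\to0
\qquad\text{and}\qquad
\frac{\sum_{j>N_0}s_j(V_{\pm,l})^2}{\|\theta_l\|^2}\to0\quad(2\le l\le L).
\]
\end{corollary}

For the data of \citet{zhang2025}, $r=N_0=2K$. Every normalized weight matrix therefore has rank at most $2K$ in the limit, at every noise level.

Two examples explain why we use pooling and an intercept. Let $\mu_+,\mu_-,\xi$ be orthonormal, with $U=\mathrm{span}(\mu_+,\mu_-)$.

\smallskip
\noindent\textbf{Pooling.} The network $|\la w_+,x_1+x_2\ra|-|\la w_-,x_1+x_2\ra|$ mixes its two patches. Train it without intercept on the positive images $(\mu_+,0)$, $(\mu_+,2\xi)$ and the negative image $(\mu_-,0)$. Each object appears with a blank background, so the sample is $(0,0)$-covering. The point $w_+=2(\mu_+-\xi)$, $w_-=2\mu_-$ fits the data. From it, one trajectory performs linear logistic regression on the signed inputs $\mu_+$, $-\mu_+-2\xi$ and $\mu_-$. Its direction tends to the maximum-margin solution \citep{soudry2018,lyu2020}, so $\|B\|^2/\|W\|^2\to1/3$.

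\smallskip
\noindent\textbf{The intercept.} Without an intercept, a background can serve as a bias term. If the positive image is $(\mu_+,\xi)$ and the negative image is $(\mu_-/2,\xi)$, the maximum-margin pooled linear filter has coefficient $-1/2$ on $\xi$, although $\xi$ says nothing about the label.

\section{Overview of proof technique}\label{sec:overview}

We prove Theorem~\ref{thm:subspace} first, and then verify its hypotheses under Condition~\ref{cond}. Lemmas~\ref{lem:dyn}--\ref{lem:init} are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:subspace}}

\noindent\textbf{Each part of the filters grows with its share of the margin.} Define
\[
\lambda_i=\frac{\ell'(q_i)}{\ell'(M)}>0,\qquad \lambda=\sum_i\lambda_i,\qquad Q=\sum_i\lambda_iq_i,\qquad c_t=\frac{|\ell'(M)|}{n}.
\]

\begin{lemma}\label{lem:dyn}
Suppose that both labels occur. Then $M\le\min_iq_i\le\max_i|f(X_i)|$ and $\lambda\ge1$. If the intercept is fitted, then $\sum_i\lambda_iy_i=0$. For almost every $t$,
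\[
\dot\theta=c_tv,\qquad \dot M=\|v\|\,\|\dot\theta\|,\qquad v=\sum_i\lambda_iy_i\sum_{x\in X_i}g_{i,x}\quad\text{with }g_{i,x}\in\partial_\theta F(x),
\]
and the blocks $v_1,\dots,v_L$ of $v$ satisfy
\begin{equation}\label{eq:euler}
\la v_l,\theta_l\ra=Q,\qquad \la v_1,A\ra=\sum_i\lambda_iy_if(Z_i).
\end{equation}
If $M>0$, then $\lambda M\le Q\le\lambda M+2\lambda\log(en)$.
\end{lemma}

The next lemma is a layerwise form of the margin monotonicity of \citet{lyu2020}.

\begin{lemma}\label{lem:mono}
If $M(t_0)>0$, then $M$, $\gamma$ and every $\|\theta_l\|$ are nondecreasing on $[t_0,\infty)$. Moreover $\gamma$ is bounded, $M\to\infty$, $\|W\|\to\infty$ and $\|\theta_l\|/\|W\|\to1$.
\end{lemma}

\noindent\textbf{A covering sample forces the objects to supply the margin.} A neighbor with an unhelpful background still has margin at least $M$, so this margin must come from its object.

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
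The first assertions follow from Lemma~\ref{lem:mono}. Fix $t\ge t_0$ and take $\beta$ from Definition~\ref{def:cover}. Define the clean margin $S(Z,y)=y(f(Z)+\beta+b)$. For $(Z,y)\in\cZ$ with neighbor $j$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:clean}
S(Z,y)=q_j+y\big(f(Z)-f(Z_j)\big)-y\big(f(\Xi_j)-\beta\big)\ge M-\Lambda\big(\delta\|A\|+\eps\|B\|\big).
\end{equation}
With or without an intercept, $(\beta+b)\sum_i\lambda_iy_i=0$. Hence
\begin{equation}\label{eq:AS}
\la v_1,A\ra=\sum_i\lambda_iS(Z_i,y_i).
\end{equation}
Since $B=W-A$, Lemma~\ref{lem:dyn} now yields, for almost every $t\ge t_0$,
\[
\frac12\frac{d}{dt}\|B\|^2=c_t\big(Q-\la v_1,A\ra\big)\le c_t\lambda\Big(2\log(en)+\Lambda\big(\delta\|W\|+\eps\|B\|\big)\Big),
\]
whereas $\frac12\frac{d}{dt}\|W\|^2=c_tQ\ge c_t\lambda M$. Put $\omega_1=\eps/\gamma(t_0)$ and $\omega_2=\delta/\gamma(t_0)+2\log(en)/M(t_0)$. Using $M=\gamma\Lambda\|W\|$ and the monotonicity of $M$ and $\gamma$, we obtain
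\[
\frac{d}{dt}\|B\|^2\le\Big(\omega_1\frac{\|B\|}{\|W\|}+\omega_2\Big)\frac{d}{dt}\|W\|^2.
\]
Let $\omega=\omega_1+\sqrt{\omega_2}$. Wherever $\|B\|>\omega\|W\|$, it follows that
\[
\frac{d}{dt}\|B\|\le\Big(\omega_1+\frac{\omega_2}{\omega}\Big)\frac{d}{dt}\|W\|\le\omega\frac{d}{dt}\|W\|.
\]
So $\|B\|-\omega\|W\|$ is nonincreasing wherever it is positive, which proves \eqref{eq:B}. The bound on the limit follows by letting $t\to\infty$ and then $t_0\to\infty$.

For \eqref{eq:sv}, view $A$ as a map on $U$, and let $U'\subset U$ be spanned by its top $r_*-1$ right singular vectors. By \eqref{eq:lip}, $|F(z)-F(\Pi_{U'}z)|\le\Lambda s_{r_*}(A)$ for every object patch $z$. Suppose that $P\Lambda s_{r_*}(A)<\min_{\cZ}S$. Then a positive multiple of the pair $(F\circ\Pi_{U'},\,\beta+b)$ satisfies Definition~\ref{def:clean}(ii), which contradicts the minimality of $r_*$. Hence \eqref{eq:clean} gives $Ps_{r_*}(A)\ge(\gamma-\delta-\eps)\|W\|$. Finally, $s_{r_*}(W)\ge s_{r_*}(A)$.
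\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Random samples are covering.} In regime (I) we take $\beta$ to be a median of $f(\Xi)$ under $\nu$. For either label, at least half of the backgrounds drawn from $\nu$ are then unhelpful. These sets form a class of VC dimension $O(d)$, so $O(d)$ backgrounds meet all of them. The size of the noise plays no role.

\begin{lemma}\label{lem:cover}
Under item 4 of Condition~\ref{cond}, and for any widths, with probability at least $1-\zeta/2$ the sample is $(\delta,\eps)$-covering with $\delta+\eps^2\le C\Delta$. In regime (I), $\eps=0$ and $\beta$ is a median of $f(\Xi)$ under $\nu$. In regime (II), $\beta=0$, and each $(Z,y)\in\cZ$ has a nonempty set $J$ of indices with $y_j=y$ and $|Z_j-Z|\le\delta$ such that
\begin{equation}\label{eq:op}
\frac1{|J|}\sum_{j\in J}\sum_p\|T\xi_{j,p}\|\le\eps\|T\|\qquad\text{for every matrix $T$ with $d$ columns.}
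\end{equation}
\end{lemma}

\noindent\textbf{No background can stall the start of training.} Backgrounds affect the gradient with respect to $A$ only through the weights $\lambda_i$. We find a direction in $A$ that improves every weighting of the clean images.

\begin{lemma}\label{lem:init}
Under Condition~\ref{cond}, there are constants $\kappa,\rho\in(0,1]$ and $C_1\ge1$ such that the following holds with probability at least $1-\zeta/2$ over the initialization. We have $\|\theta(0)\|\le C_1\alpha$ and $\|A(0)\|\le C_1\alpha/\sqrt d$. Moreover, $\|v\|\ge\kappa\alpha^{L-1}$ whenever $\|\theta-\theta(0)\|\le\rho\alpha/\sqrt d$.
\end{lemma}

\noindent\textbf{The margin survives while the clean part of the filters grows.} Lemma~\ref{lem:init} alone gives a normalized margin of order $d^{-1/2}$, because almost all of the initial filter norm lies outside $U$. To obtain a constant, we follow the flow well beyond this neighborhood, comparing the margin with the length of the path.

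\begin{lemma}\label{lem:margin}
There is a constant $\gamma_0>0$ such that, under Condition~\ref{cond} and on the events of Lemmas~\ref{lem:cover} and~\ref{lem:init}, every trajectory has $\gamma(t_0)\ge\gamma_0$ at some finite time $t_0$.
\end{lemma}

\begin{proof}
Measure parameters in units of $\alpha$, the quantities $f,b,\beta,q_i,M$ in units of $\alpha^L$, and $v$ in units of $\alpha^{L-1}$. This leaves $\gamma$ unchanged, and we keep the same weights $\lambda_i$. Let $D(t)=\int_0^t\|\dot\theta\|$ in these units. By Lemma~\ref{lem:dyn}, $\dot M=\|v\|\dot D$.

\emph{Phase 1: $D\le\rho/\sqrt d$.} Initially $f\equiv0$, so $\ell(M)\le n\log2$ in the original units. Since $\ell(x)>-x$, in the new units we have $M(0)\ge-n/\alpha^L\ge-\kappa\rho/(2\sqrt d)$. Throughout this phase $\|v\|\ge\kappa$. Hence $M\ge\kappa\rho/(2\sqrt d)$ at its end.

\emph{Phase 2: $\rho/\sqrt d\le D\le1$.} Put $\bar D=D+C_1/\sqrt d$, so that $\|A\|\le\bar D$ and $\|\theta\|\le C_1+1$. We claim that
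\begin{equation}\label{eq:phase2}
S(Z,y)\ge M-\eta\bar D\quad\text{on }\cZ,\qquad\text{where }\eta=C(\delta+\eps).
\end{equation}
In regime (I) this follows from \eqref{eq:clean} with $\eps=0$. In regime (II), we use that $F$ vanishes at initialization. Changing one layer at a time gives
\[
|F(\xi)|\le C\big(\|(W-W(0))\xi\|+D\|W(0)\xi\|\big).
\]
Apply \eqref{eq:op} with $T=W-W(0)$ and with $T=W(0)$. Some $j\in J$ then has $|f(\Xi_j)|\le C\eps D$. The identity in \eqref{eq:clean}, with this $j$ and $\beta=0$, proves \eqref{eq:phase2}.

As long as $M/\bar D>\eta$, relations \eqref{eq:AS} and \eqref{eq:phase2} and the bound $\lambda\ge1$ give $\|v\|\ge\la v_1,A\ra/\bar D\ge M/\bar D-\eta$. Consequently
\[
\frac{d}{dt}\frac{M}{\bar D}=\frac{\dot D}{\bar D}\Big(\|v\|-\frac{M}{\bar D}\Big)\ge-\eta\,\frac{d}{dt}\log\bar D .
\]
At the start of the phase, $M/\bar D\ge c_1:=\kappa\rho/(2(C_1+\rho))$. During the phase, $\log\bar D$ increases by at most $\log(1+\sqrt d)\le2\log d$. Since $\eta\le C\sqrt\Delta$, a large $C_0$ ensures that $\eta\le2\eta\log d\le c_1/4$. By continuity, $M/\bar D\ge3c_1/4$ and $\|v\|\ge c_1/2$ throughout the phase.

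While $D\le1$, the parameters are bounded, so $M$ is bounded above and $c_t$ is bounded away from zero. Since $\|v\|$ is also bounded away from zero, $D$ reaches $1$ at a finite time $t_0$. At that time $\gamma\ge\gamma_0:=3c_1/(4(C_1+1)^L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:cover} and~\ref{lem:init} hold together with probability at least $1-\zeta$. On them, Lemma~\ref{lem:margin} lets us apply Theorem~\ref{thm:subspace} with $\gamma(t_0)\ge\gamma_0$. Therefore
\[
\limsup_{t\to\infty}\frac{\|B\|^2}{\|W\|^2}\le\frac{2\eps^2}{\gamma_0^2}+\frac{2\delta}{\gamma_0}\le C\Delta .
\]
As $A$ has rank at most $r$, we have $\sum_{j>r}s_j(W)^2\le\|B\|^2$. This proves the first conclusion. For large $C_0$ we have $\delta+\eps\le\gamma_0/2$, so \eqref{eq:sv} proves the second.

For the third, $L_S\to0$ by Theorem~\ref{thm:subspace}. If $|\Xi|\le R$, then $|f(\Xi)|\le R\Lambda\|B\|$. This event has $\nu$-probability greater than $1/2$, so $|\beta|\le R\Lambda\|B\|$ in both regimes. By \eqref{eq:clean},
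\[
y\big(f(Z)+f(\Xi)+b\big)=S(Z,y)+y\big(f(\Xi)-\beta\big)\ge\Lambda\|W\|\Big(\frac{\gamma_0}{2}-2R\frac{\|B\|}{\|W\|}\Big).
\]
By the first conclusion, this is eventually positive if $R\sqrt\Delta$ is below a small constant.
\end{proof}

\section{Conclusions and future work}

The robustness of filter rank to backgrounds holds for pooled CNNs of every depth and for nonlinear clean tasks. Its cause is that training must also fit the images whose backgrounds are unhelpful. With $d\,\mathrm{polylog}(d)$ examples, such images lie near every object for every choice of weights, and the filters concentrate on the clean subspace at any noise level.

Several questions remain open. Our constants and width thresholds come partly from compactness and are not explicit. We do not know whether a constant margin is reached from small initialization on general clean data; Theorem~\ref{thm:subspace} would then apply unchanged. We have not treated discrete step sizes. Finally, the first example in Section~\ref{sec:subspace} shows that networks whose receptive fields mix object and background need more than a fitting assumption.

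\appendix

\section{Additional related works}

\noindent\textbf{Signal and noise in CNNs.} The closest work is \citet{zhang2025}, from which we take the question, the two-branch pooled architecture, and the orthogonality of objects and backgrounds. It builds on the signal--noise decomposition of \citet{cao2022}. \citet{xiang2026} prove early alignment and convergence of the loss for two-layer ReLU CNNs whose signals lie in two nearly antipodal cones. Their noise may be non-Gaussian, but it must satisfy a signal-to-noise condition. These analyses treat two layers and limit the strength of the noise.

\medskip
\noindent\textbf{Irrelevant directions and low rank.} \citet{nagarajan2021} determine when a maximum-margin linear classifier uses a two-valued spurious feature. In particular, they observe that it does not when both values accompany each clean input. Theorem~\ref{thm:subspace} can be read as a deep, nonlinear and high-dimensional counterpart of that observation. \citet{mousavi2023} show that SGD with weight decay drives a two-layer network to the relevant subspace for Gaussian inputs. \citet{zangrando2024} bound the distance to low rank at stationary points by the within-cluster variation divided by the weight decay. Their bound grows with the noise and is vacuous without regularization.

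\medskip
\noindent\textbf{Margins and large initialization.} The smoothed margin, its monotonicity, and the bounds on $\lambda$ and $Q$ follow \citet{lyu2020} and \citet{ji2020}. The conservation of differences of squared layer norms is due to \citet{du2018}. Phase 1 of Lemma~\ref{lem:margin} is a lazy-training argument \citep{chizat2019} based on separability by tangent features \citep{ji2020b}. The passage from a kernel regime to a margin regime is studied by \citet{moroshko2020} and \citet{lyu2024}. The new steps here are the covering argument, the inequality for $\|B\|$, and Phase 2, which makes the margin independent of $d$ and of the background.

\section{Proof of Proposition~\ref{prop:lower}}

In this proof, positive quantities $\rho',c',c''$ may depend on $n$, $d$, the initialization and the $\tilde\xi_{i,p}$, but not on $\sn$. Almost surely the $nP'$ vectors $\tilde\xi_{i,p}$ are linearly independent. Since $a>0$, the activation is strictly increasing. So almost surely every pre-activation of $\varphi_+$ at each $\tilde\xi_{i,p}$ is nonzero at initialization, and so is $\varphi_+(\tilde\xi_{i,p})$.

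Hence, on a closed ball of some radius $\rho'$ about $\theta(0)$, each $\varphi_+(\tilde\xi_{i,p})$ is smooth and nonzero. Its gradient in $W_+$ has the form $u_{i,p}\tilde\xi_{i,p}^\top$. By Euler's identity $u_{i,p}\neq0$, and by compactness $\|u_{i,p}\|$ is bounded away from zero. On this ball, linear independence and $\lambda\ge1$ give
\[
\|v\|\ge\sn\Big\|\sum_{i,p}\lambda_iy_iu_{i,p}\tilde\xi_{i,p}^\top\Big\|\ge c'\sn .
\]
As in Lemma~\ref{lem:margin}, the path length reaches $\rho'$ at a finite time. At that time $M\ge c'\rho'\sn-n$ and $\|\theta\|\le\|\theta(0)\|+\rho'$. For large $\sn$ we therefore have $\gamma\ge c''\sn$, and by Lemma~\ref{lem:mono} this persists. From then on, \eqref{eq:lip} and \eqref{eq:euler} give
\[
\frac{d}{dt}\|A\|\le c_t\lambda P\Lambda,\qquad \frac{d}{dt}\|W\|\ge c_t\lambda\gamma\Lambda .
\]
Since $\|W\|\to\infty$, we conclude that $\limsup\|A\|/\|W\|\le P/(c''\sn)$.\qed

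\section{Proofs for Section~\ref{sec:overview}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dyn}}

Since $\ell(M)=\sum_i\ell(q_i)$ and $\ell$ is positive and decreasing, $M\le\min_iq_i$. Averaging the margins of two examples with opposite labels cancels $b$ and gives $\min_iq_i\le\max_i|f(X_i)|$. We have $|\ell'|=1-e^{-\ell}$, and $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$. Hence $\lambda\ge1$. For a fitted intercept, $\sum_i\lambda_iy_i=0$ is the optimality condition for $b$.

By strict convexity and the implicit function theorem, a fitted $b$ is a smooth function of the outputs $f(X_i)$. So in both settings $L_S$ and $M$ are smooth functions of these outputs, with partial derivatives $-c_t\lambda_iy_i$ and $\lambda_iy_i$. The Clarke chain and sum rules give $\dot\theta=c_tv$ with $v$ as stated. Each $F(x)$ is locally Lipschitz and semialgebraic in $\theta$. Lemma~\ref{lem:chain} therefore gives $\dot M=\la v,\dot\theta\ra=\|v\|\,\|\dot\theta\|$ almost everywhere.

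The function $F(x)$ is homogeneous in each $\theta_l$ and depends on $W$ only through $Wx$. At a point of differentiability, its gradient $g$ thus satisfies $\la g_l,\theta_l\ra=F(x)$, and $g_1=ux^\top$ for some $u$. Both properties pass to limits and convex combinations, and hence to $\partial_\theta F(x)$. It follows that $\la g_1,A\ra$ equals $F(x)$ for $x\in U$ and $0$ for $x\in U^\perp$. Summing and using $b\sum_i\lambda_iy_i=0$ proves \eqref{eq:euler}.

Finally, let $M>0$ and $x_i=q_i-M\ge0$. Then $Q-\lambda M=\sum_i\lambda_ix_i\ge0$, and $\lambda_i=(1+e^M)/(1+e^{q_i})\le2e^{-x_i}$. The terms with $x_i\le\log(en)$ contribute at most $\lambda\log(en)$. Since $xe^{-x}$ decreases on $[1,\infty)$, the others contribute at most $2\log(en)/e\le\lambda\log(en)$.\qed

\subsection{Proof of Lemma~\ref{lem:mono}}

The function $M$ is nondecreasing. When $M>0$, no layer vanishes and $Q\ge M$. By \eqref{eq:euler}, $\frac{d}{dt}\|\theta_l\|^2=2c_tQ>0$ for every $l$. So the layer norms increase and $\|\theta_l\|^2-\|W\|^2$ is constant. Let $v_l^\perp$ be the part of $v_l$ orthogonal to $\theta_l$. Then $\|v_l\|^2=Q^2/\|\theta_l\|^2+\|v_l^\perp\|^2$, and
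\begin{equation}\label{eq:loggamma}
\frac{d}{dt}\log\gamma=c_t\sum_l\Big(\frac{\|v_l\|^2}{M}-\frac{Q}{\|\theta_l\|^2}\Big)\ge\frac{c_t}{Q}\sum_l\|v_l^\perp\|^2\ge0 .
\end{equation}
Also $\gamma\le\max_i|X_i|$, by Lemma~\ref{lem:dyn} and \eqref{eq:lip}.

Suppose that $M$ were bounded. Then $\prod_l\|\theta_l\|=M/\gamma$ would be bounded, and hence so would $\|W\|$. Also $c_t$ would be bounded away from zero. But then $\dot M\ge c_tM^2/\|W\|^2$ would be bounded away from zero, a contradiction. So $M\to\infty$ and $\prod_l\|\theta_l\|\to\infty$. The remaining claims follow because $\|\theta_l\|^2-\|W\|^2$ is constant.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

\noindent\textbf{Groups of neighbors.} Let $C_2$ be a large constant. Suppose first that $k>0$, and put
\[
\delta=\Big(C_2\frac{d+\log n}{n}\Big)^{1/k}\ \text{in regime (I)},\qquad
\delta=\Big(\frac{\sn^2d}{n}\Big)^{1/(k+1)}+\Big(C_2\frac{\log n}{n}\Big)^{1/k}\ \text{in regime (II)}.
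\]
Then $\delta\le C\Delta\le1$. Let $\cN\subset\cZ$ be a maximal set in which points with equal labels are more than $\delta/2$ apart. Balls below are taken within one label. The balls of radius $\delta/4$ about the points of $\cN$ are disjoint, so $|\cN|\le4^k/(c_0\delta^k)\le n$. If $k=0$, take instead $\delta=0$ and $\cN=\cZ$, and read $\delta^k$ as $1$. Each point then has mass at least $c_0$, so again $|\cN|\le n$.

For each point of $\cN$, let $J$ index the examples whose clean part lies in its closed $\delta/2$-ball and whose coin selected $\nu$. Then $|J|$ is binomial with mean at least $2N$, where $N=\pi c_02^{-k-1}\delta^kn$. By the choice of $C_2$ and $C_0$, the number $N$ exceeds any prescribed constant multiple of $d+\log n$ in regime (I), and of $\log n$ in regime (II). By the Chernoff bound, all groups satisfy $|J|\ge N$, except with probability $ne^{-N/4}\le\zeta/4$.

Each $(Z,y)\in\cZ$ has a group all of whose members have label $y$ and lie within $\delta$ of $Z$. Conditionally on the clean parts and the coins, the backgrounds in a group are independent samples from $\nu$.

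\medskip
\noindent\textbf{Regime (I).} Consider the sets $\{\Xi:f(\Xi)\le\beta\}$, indexed by $(\theta,\beta)$. Swapping the branches shows that this class also contains the sets $\{\Xi:f(\Xi)\ge\beta\}$. Let $H$ be the total number of hidden units over both branches and all $P'$ patches; it is a constant. Membership is a disjunction, over $2^H$ activation patterns, of conjunctions of $H+1$ polynomial inequalities of degree at most $L+1$. There are at most $Cd$ parameters. By Lemma~\ref{lem:vc}(a), the VC dimension is at most $Cd$.

By Lemma~\ref{lem:vc}(b) and a union bound, except with probability $\zeta/4$ every group meets every set in the class of $\nu$-measure at least $1/2$. If $\beta$ is a median of $f(\Xi)$, then $\{\Xi:y(f(\Xi)-\beta)\le0\}$ is such a set for both values of $y$. The sample is therefore $(\delta,0)$-covering.

\medskip
\noindent\textbf{Regime (II).} Fix $J$, $p$ and a unit vector $u$. By Markov's inequality,
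\[
\sum_{j\in J}\la u,\xi_{j,p}\ra^2\le4\sn^2(|J|+x)
\]
except with probability $e^{-x}$. Take $x=d\log9+\log(4nP'/\zeta)$. Apply a union bound over $J$, $p$ and a $1/4$-net of the sphere with at most $9^d$ points. Except with probability $\zeta/4$, every matrix $Y=[\xi_{j,p}]_{j\in J}$ satisfies $\|Y\|_2^2\le C\sn^2(|J|+d)$. Since $|J|^{-1}\sum_{j\in J}\|T\xi_{j,p}\|\le\|T\|\,\|Y\|_2/\sqrt{|J|}$, inequality \eqref{eq:op} holds with
\[
\eps^2=C\sn^2(1+d/N)\le C\Delta .
\]
Taking $T=B$ and using \eqref{eq:lip}, we find $j\in J$ with $|f(\Xi_j)|\le\eps\Lambda\|B\|$. So the sample is $(\delta,\eps)$-covering with $\beta=0$.\qed

\subsection{Proof of Lemma~\ref{lem:init}}

Let $\cK\subset\R^r$ be the compact set of object patches. Let $\bar G\in\R^{m\times r}$ be the restriction of $\sqrt d\,\bar W$ to $U$. Its entries are standard Gaussian, so the law of $(\bar G,\bar V)$ does not depend on $n$ or $d$. Since $\E\|\bar W\|^2=m$ and $\E\|\bar G\|^2=mr$, Markov's inequality gives the two norm bounds except with probability $\zeta/4$.

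\medskip
\noindent\textbf{Step 1: rescaling the filters.} Write a branch with parameters $(G,V)$ as $\varphi(z)=\Phi(h(z))$, where $h(z)=V_2\sigma(Gz)$. The function $\Phi$ is homogeneous and piecewise linear, with Lipschitz constant at most $K_V=\prod_{l\ge3}\|V_l\|_2$. For $L=2$ it is the identity on $\R$.

For $w\in\R^m$, put $h_w(z)=V_2\diag(w)\sigma(Gz)$. For small $t$, replacing $G$ by $G+t\diag(w)G$ replaces $h$ by $h+th_w$. Also $\Phi(h+t\tau h)=(1+t\tau)\Phi(h)$ for any real $\tau$ and small $t$. Suppose that $\varphi>0$ on $\cK$, and take $\tau=\psi(z)/\varphi(z)$. The derivative of $\varphi(z)$ in the direction $\diag(w)G$ then differs from $\psi(z)$ by at most
\[
E(G,V,w)=K_V\max_{z\in\cK}\|h_w(z)-\Psi(z)\|,\qquad\text{where }\Psi=\psi h/\varphi .
\]
Let $\mathcal O_w$ be the set of $(G,V)$ such that $\varphi>0$ on $\cK$ and $E(G,V,w)<1/(2P)$. This set is open. Steps 2 and 3 show that $(\bar G,\bar V)\in\bigcup_w\mathcal O_w$ except with probability $\zeta/8$.

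\medskip
\noindent\textbf{Step 2: the target $\Psi$ lies in a fixed compact set.} Let $L\ge3$, and evaluate at $(\bar G,\bar V)$. Given $\bar G$, each increment $h_j(z)-h_j(z')$ of a coordinate of $h$ is a centered Gaussian with variance at most $\|\bar G(z-z')\|^2/m$. By Jensen's inequality,
\[
\E|h_j(z)-h_j(z')|^{4r}\le C_r\|z-z'\|^{4r},
\]
with $C_r$ depending only on $r$. By Lemma~\ref{lem:prob}(a) and Markov's inequality, except with probability $\zeta/32$ the $1/2$-H\"older seminorm of $h$ on the unit ball is at most $C_3\sqrt{m'}$. Here $C_3$ depends only on $r$ and $\zeta$. Since $\|\bar V_L\|=1/\sqrt{m'}$, Lemma~\ref{lem:prob}(b) gives $K_{\bar V}\le3^L/\sqrt{m'}$ except with probability $\zeta/32$, once $m'$ is large. On these events $\varphi$ has H\"older seminorm at most $3^LC_3$, whatever the widths.

Now fix $z$. Given the previous layer, the pre-activations of a hidden layer are independent centered Gaussians whose variance is the mean square of the previous activations. Apply the law of large numbers to one layer at a time. As $\min(m,m')\to\infty$,
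\[
\varphi(z)\to\E\sigma(g)\,\big(\E\sigma(g)^2\big)^{(L-2)/2}\|z\|\quad\text{in probability},\qquad g\sim N(0,1).
\]
The limit is bounded away from zero on $\cK$, because $a<1$ and $0\notin\cK$. Use this convergence on a finite net of $\cK$, together with the H\"older bound. For large widths, we get $\min_{\cK}\varphi\ge c_2>0$ outside a further event of probability $\zeta/32$, with $c_2$ independent of the widths.

Fix such an $m'$. Let $\mathcal H\subset C(\cK;\R^{m'})$ be the closed subspace of functions $\la e,z\ra\chi(z/\la e,z\ra)$, where $\chi$ is continuous on the compact slice $\{z/\la e,z\ra:z\in\cK\}$. By homogeneity, $\Psi\in\mathcal H$. Since $h(0)=0$, the bounds above and the Arzel\`a--Ascoli theorem place $\Psi$ in a deterministic compact set $\mathcal C\subset\mathcal H$ that does not depend on $m$.

For $L=2$ we use scalar-valued functions, and $\Psi=\psi$, so $\mathcal C=\{\psi\}$. Positivity of $\varphi$ follows from the same net argument, since its Lipschitz constant is at most the average row norm of $\bar G$.

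\medskip
\noindent\textbf{Step 3: the functions $h_w$ approximate this set.} Let $g_u$ be row $u$ of $\bar G$. Let $p_u$ be $\sqrt m$ times column $u$ of $\bar V_2$ if $L\ge3$, and let $p_u=1$ if $L=2$. We realize these pairs, for all $m$, as initial segments of one i.i.d.\ sequence. Then
\[
\mathcal H_m:=\{h_w:w\in\R^m\}=\mathrm{span}\{p_u\,\sigma(\la g_u,\cdot\ra):u\le m\}.
\]
Almost surely the sequence is dense in the support of its law. On the slice, the functions $\la g,\cdot\ra$ range over all affine functions. By Lemma~\ref{lem:universal}, the increasing union of the $\mathcal H_m$ is almost surely dense in $\mathcal H$. By Dini's theorem, $\sup_{\Psi'\in\mathcal C}\mathrm{dist}(\Psi',\mathcal H_m)\to0$ almost surely. This bound is uniform over $\mathcal C$, so it applies to the random function $\Psi$. For $m\ge m_0(m')$, outside a further event of probability $\zeta/32$, some $w$ has $E(\bar G,\bar V,w)<1/(2P)$.

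\medskip
\noindent\textbf{Step 4: uniform constants.} Choose a compact subset of $\bigcup_w\mathcal O_w$ that contains $(\bar G,\bar V)$ with probability at least $1-\zeta/4$. For some $\rho\in(0,1]$, its closed $\rho$-neighborhood is covered by finitely many sets $\mathcal O_w$. On this neighborhood, $\|\diag(w)G\|\le C_4$ for each of these $w$, where $C_4\ge1$ is a constant.

Let $\|\theta-\theta(0)\|\le\rho\alpha/\sqrt d$. Put $G=\sqrt d\,W_+|_U/\alpha$ and $V_l=V_{+,l}/\alpha$. Then $(G,V)$ lies in the neighborhood, and hence in one of the chosen sets $\mathcal O_w$. Let $T$ be the direction that changes $W_+|_U$ by $\diag(w)G$ and changes nothing else. By Step 1 and homogeneity,
\[
\big|\alpha^{1-L}\la g,T\ra-\psi(z)\big|\le\frac1{2P}\qquad\text{for all }z\in\cK\text{ and }g\in\partial_\theta F(z).
\]
Indeed, the corresponding bound holds for gradients at all nearby points of differentiability, and it passes to limits and convex combinations. Background patches contribute nothing in the direction $T$. Since $b_0\sum_i\lambda_iy_i=0$,
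\[
\alpha^{1-L}\la v,T\ra\ge\sum_i\lambda_i\Big(y_i\Big(b_0+\sum_p\psi(z_{i,p})\Big)-\frac12\Big)\ge\frac\lambda2\ge\frac12 .
\]
The lemma follows with $\kappa=1/(2C_4)$.\qed

\section{Proof of Corollary~\ref{cor:layers}}

A finite support allows $k=0$, so by Lemma~\ref{lem:cover} the sample is $(0,0)$-covering with the stated probability. Theorem~\ref{thm:subspace} gives $\|B\|/\|W\|\to0$.

For the deeper layers, put $u_l=\theta_l/\|\theta_l\|$ and $\tau=\log\|W\|$. Then $\dot u_l=c_tv_l^\perp/\|\theta_l\|$ and $\dot\tau=c_tQ/\|W\|^2$. By \eqref{eq:loggamma} and $\|\theta_l\|/\|W\|\to1$, at large times
\[
\sum_l\|\dot u_l\|^2\le2\dot\tau\,\frac{d}{dt}\log\gamma .
\]
Fix $T>0$. For large $t$, define $t'$ by $\tau(t')=\tau(t)-T$; then $t'\to\infty$. By the Cauchy--Schwarz inequality, each $u_l$ moves by at most $\sqrt{2T\log(\gamma_\infty/\gamma(t'))}=o(1)$ on $[t',t]$.

Fix a matrix $V=V_{j,l}$, and let $h(x)$ be its input on the patch $x$. Let $\Pi$ project onto the orthogonal complement of the vectors $h(z)$ at time $t$, where $z$ ranges over the $N_0$ object patches. Uniformly on $[t',t]$, every training patch satisfies
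\[
\|\Pi h(x)\|=o(1)\prod_{l'<l}\|\theta_{l'}\|.
\]
For object patches this holds because the $u_{l'}$ barely move. For the finitely many background patches it holds because $\|B\|/\|W\|\to0$.

Perturbing $V$ by $Y\Pi$ changes $F(x)$ by at most $\|Y\|\,\|\Pi h(x)\|\prod_{l'>l}\|\theta_{l'}\|$. So the $V$-block $g_V$ of any element of $\partial_\theta F(x)$ satisfies $\|g_V\Pi\|\le\|\Pi h(x)\|\prod_{l'>l}\|\theta_{l'}\|$. Hence, on $[t',t]$,
\[
\|\dot V\Pi\|\le o(1)\,c_t\lambda\prod_{l'\ne l}\|\theta_{l'}\|,
\qquad\text{while}\qquad
\frac{d}{dt}\|\theta_l\|\ge\gamma\,c_t\lambda\prod_{l'\ne l}\|\theta_{l'}\|.
\]
Integrating gives $\|V(t)\Pi\|\le\|\theta_l(t')\|+o(1)\|\theta_l(t)\|=(e^{-T}+o(1))\|\theta_l(t)\|$. The matrix $V(t)(I-\Pi)$ has rank at most $N_0$, and $T$ is arbitrary.\qed

\section{Technical lemmas}

We use the following published results.

\begin{lemma}[{\citealp[Theorem 5.8]{davis2020}}]\label{lem:chain}
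Let $F$ be locally Lipschitz and semialgebraic, and let $\theta(t)$ be absolutely continuous. For almost every $t$, we have $\frac{d}{dt}F(\theta(t))=\la g,\dot\theta(t)\ra$ for all $g\in\partial F(\theta(t))$.
\end{lemma}

\begin{lemma}[\citealp{goldberg1995,blumer1989}]\label{lem:vc}
Consider a class of subsets of a Euclidean space indexed by $p$ real parameters. Suppose that membership is a fixed Boolean formula in $s$ polynomial inequalities of degree at most $D$ in the parameters and the point.
\begin{enumerate}[label=(\alph*),nosep]
\item The VC dimension of the class is at most $2p\log_2(8eDs)$.
\item If the VC dimension is $d_0$, then $C(d_0+\log(2/\zeta'))$ independent samples from any law meet every member of measure at least $1/2$, with probability at least $1-\zeta'$. Here $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{leshno1993}]\label{lem:universal}
If $\sigma$ is continuous and not a polynomial, the functions $\sigma(\la w,\cdot\ra+b)$ span a dense subspace of the continuous functions on any compact subset of a Euclidean space.
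\end{lemma}

\begin{lemma}[{\citealp[Theorem I.2.1]{revuz1999}; \citealp[Corollary 5.35]{vershynin2012}}]\label{lem:prob}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that a continuous process on $[-1,1]^r$ satisfies $\E|h(z)-h(z')|^{4r}\le C_r\|z-z'\|^{4r}$. Then the second moment of its $1/2$-H\"older seminorm is bounded in terms of $r$ and $C_r$.
\item An $m'\times m'$ matrix with independent $N(0,1/m')$ entries has operator norm at most $3$ with probability at least $1-2e^{-m'/2}$.
\end{enumerate}
\end{lemma}

\end{document}
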